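# Regularity of multivariate Brenier distribution functions: a characterisation and a sharp integral test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brenier distribution function (BDF) of a probability measure $\mu$ on $\mathbb R^d$ is the cyclically monotone transport of $\mu$ to a reference measure $\nu$, extended to the whole space. We study its regularity when $\nu$ has a density bounded above and below on a convex body.

First, we characterise the Borel measures whose BDF is Hölder continuous in a scale-invariant sense, that is, uniformly over log-Lipschitz reweightings of $\mu$ and near the reweighted mass. This holds if and only if such reweightings do not concentrate in thin slabs. The condition does not involve $\nu$, requires no density, doubling property or convex support, and is preserved by finite mixtures.

Second, we consider densities whose power mean of order $1/(d+4)$ over each small ball of radius $t$ is at least $\lambda(t)$ times the value at the centre, with $\lambda$ nondecreasing. The BDF is uniformly continuous if $\int_0\sqrt{\lambda(t)}\,dt/t=\infty$, and for $d\ge3$ this test is sharp.

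As an application, we bound the largest error of pooled two-sample ranks for compactly supported laws satisfying the slab condition.

**Contents.** 1 Introduction. 2 Brenier distribution function. 3 Non-parametric testing. 4 Examples. References. A Proofs. B Auxiliary results.

## 1 Introduction

The classical distribution-free tests of Kolmogorov, Smirnov and Wilcoxon need one hypothesis on the law of the data: its distribution function is continuous. On the real line this says that no point carries mass, and it passes from two laws to any mixture of them.

In $\mathbb R^d$, Chernozhukov et al. (2017) replace the distribution function by the cyclically monotone map of $\mu$ to a reference measure $\nu$. Boeckel, Spokoiny and Suvorikova (2018) let $\nu$ live on an arbitrary convex body, extend the map to $\mathbb R^d$, and call it the Brenier distribution function. Their Glivenko–Cantelli theorem assumes that the BDF is continuous, and they show that absolute continuity of $\mu$ does not ensure this. Later uniform consistency results also rely on continuity of the limit (Ghosal and Sen, 2022; Segers, 2022).

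The two-sample test of Boeckel et al. needs this hypothesis for a mixture of two laws, whose support is typically not convex. So which property of $\mu$ replaces the absence of atoms? Does it depend on $\nu$, and does it survive mixing?

The closest earlier results give sufficient conditions. For densities bounded above and below, Caffarelli (1992a) proves interior Hölder continuity when the target is convex, and Caffarelli (1992b) proves global Hölder continuity when both supports are convex. Jhaveri and Savin (2022) extend the global result to densities that are doubling on ellipsoids, still on convex supports. They allow more general targets than we do. Figalli and Jhaveri (2023) treat interior regularity for locally doubling measures. For non-convex sources, global estimates are available for convex domains with convex holes (Andriyanova and Chen, 2016), for perturbations of convex domains (Chen, Liu and Wang, 2019), and for classes of planar domains (Mooney and Rakshit, 2023; Hu and Li, 2026).

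Our condition concerns one-dimensional marginals. Let $\mathcal L_t$ be the set of bounded positive functions $w$ on $\mathbb R^d$ such that $\log w$ is $1/t$-Lipschitz, and put
$$\mu^w=\frac{w\,\mu}{\int w\,d\mu}.$$
For example, $\mu^w$ may be the conditional law of an observation given a measurement of it with Laplace noise of size $t$. A *slab* is the closed region between two parallel hyperplanes.

**Definition 1.1 (Non-flat measure).** Let $\varepsilon\in(0,1)$ and $r>0$. A Borel probability measure $\mu$ is *$(\varepsilon,r)$-non-flat* if
$$\mu^w(\Pi)\le1-\varepsilon \tag{1.1}$$
for all $t\in(0,r]$, all $w\in\mathcal L_t$ and all slabs $\Pi$ of width $\varepsilon t$.

This is related to the decay conditions of Kleinbock, Lindenstrauss and Weiss (2004) in Diophantine approximation.

Suppose that $\nu$ has a density bounded above and below on a convex body. Theorems 2.1 and 2.2 show that non-flatness is necessary and sufficient for a scale-invariant Hölder estimate on the BDFs of the measures $\mu^w$. This form of regularity is therefore independent of the reference and closed under finite mixtures. We do not characterise the continuity of a single BDF. Theorems 2.3 and 2.4 determine, in terms of local power means and for $d\ge3$, exactly how fast a density may degenerate at small scales before continuity can fail.

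The proof of Theorem 2.1 is a good-$\lambda$ argument in the sense of Burkholder and Gundy (1970), applied to the mean widths of sections of the potential. The points where this width stops growing form a locally flat set, and (1.1) makes that set small. The regions of Macbeath (1952) replace the usual covering lemmas. The proof of Theorem 2.3 starts from a nearly extremal second difference, as in Caffarelli (2000) and Kolesnikov (2010), and builds a barrier by averaging the potential over balls of varying radius. Theorem 2.4 modifies the dual of the singular solution of Pogorelov (1978).

Section 2 states the results, Section 3 applies them to two-sample ranks, and Section 4 gives examples. The main proofs are in the Appendix.

## 2 Brenier distribution function

We write $B(x,t)$ for the closed Euclidean ball and $\operatorname{avg}$ for a Lebesgue average. Let $N\subset\mathbb R^d$ be compact and convex with non-empty interior, and let $\nu$ be a probability measure on $N$ with positive density $g$. We call $\nu$ *admissible* if $0<g_-\le g\le g_+<\infty$ on $N$, and then put $\Gamma=g_+/g_-$.

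For every Borel probability measure $\mu$ there is a convex function $\varphi$ on $\operatorname{int}N$, unique up to a constant, with $\nabla\varphi\#\nu=\mu$ (Lemma B.1). Extend it to $\partial N$ by lower semicontinuity and by $+\infty$ outside $N$.

**Definition 2.1 (BDF).** The BDF of $\mu$ is $F=\partial\psi$, where
$$\psi(x)=\sup_{u\in N}\{\langle x,u\rangle-\varphi(u)\}.$$

For absolutely continuous $\mu$ this is the extension constructed by Boeckel et al. In general $F(x)$ is a non-empty convex subset of $N$. We call $F$ *continuous* if it is single-valued everywhere, in which case it is a continuous map. The BDF of $\mu^w$ is denoted by $F^w$.

**Theorem 2.1 (Hölder estimate).** *Let $\nu$ be admissible and let $\mu$ be $(\varepsilon,r)$-non-flat. Then $F$ is continuous. There are $\alpha\in(0,1)$ and $C$, depending only on $d,\varepsilon,\Gamma$, such that*
$$|F(x)-F(y)|\le C\operatorname{diam}(N)\left(\frac{R\,|x-y|}{r^2\,\mu(B(x,R))^{1/d}}\right)^{\alpha} \tag{2.1}$$
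*for all $x,y\in\mathbb R^d$ and $R\ge r$. If moreover $\operatorname{diam}(\operatorname{supp}\mu)\le R$, the factor $\mu(B(x,R))$ can be omitted.*

A vanishing denominator makes the bound void. The constants do not depend on the shape of $N$.

**Theorem 2.2 (Characterisation).** *For a Borel probability measure $\mu$ on $\mathbb R^d$ and $r>0$, the following are equivalent.*

1. *The measure $\mu$ is $(\varepsilon,r)$-non-flat for some $\varepsilon$.*
2. *For every admissible $\nu$ there are $C,\alpha>0$ such that, for all $t\le r$ and $w\in\mathcal L_t$, the map $F^w$ is continuous and*
$$|F^w(x)-F^w(y)|\le C\left(\frac{|x-y|}{t\,\mu^w(B(x,t))^{1/d}}\right)^{\alpha},\qquad x,y\in\mathbb R^d.$$
3. *For some admissible $\nu$ and all $a,\kappa>0$ there is $\delta>0$ such that $\operatorname{diam}F^w(B(x,\delta t))\le\kappa$ whenever $t\le r$, $w\in\mathcal L_t$ and $\mu^w(B(x,t))\ge a$.*

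We now let the constants deteriorate as $t\to0$. Put $q=1/(d+4)$.

**Definition 2.2 (Profile).** Let $\lambda:(0,r]\to[0,1]$ be nondecreasing. A probability density $f$ has *profile* $\lambda$ if
$$\Big(\operatorname{avg}_{B(x,t)}f^q\Big)^{1/q}\ge\lambda(t)f(x)\qquad\text{for all }x\in\mathbb R^d,\ t\in(0,r]. \tag{2.2}$$

This is a one-sided condition, and it asks nothing at the zeros of $f$.

**Theorem 2.3 (Integral test).** *Let $\nu$ be admissible and let $\mu$ have a density with profile $\lambda$. There are $c,C>0$, depending only on $d$, such that for all $x\in\mathbb R^d$ and $\delta\in(0,r]$,*
$$\operatorname{diam}F(B(x,\delta))\le C\operatorname{diam}(N)\exp\left(-\frac{c}{\sqrt\Gamma}\int_\delta^r\sqrt{\lambda(t)}\,\frac{dt}{t}\right).$$
*In particular, $F$ is uniformly continuous on $\mathbb R^d$ if $\int_0^r\sqrt{\lambda(t)}\,dt/t=\infty$.*

**Theorem 2.4 (Sharpness).** *Let $d\ge3$ and let $\nu$ be uniform on any convex body. Let $\lambda:(0,r]\to[0,1]$ be nondecreasing with $\int_0^r\sqrt{\lambda(t)}\,dt/t<\infty$. Then, for some $c>0$, there is a bounded, compactly supported density with profile $c\lambda$ whose BDF is discontinuous.*

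Thus, for $d\ge3$, a profile of order $(\log(1/t))^{-b}$ guarantees continuity exactly when $b\le2$. The plane is different, since there an upper bound on the density already gives differentiability of the potential; see Figalli and Loeper (2009).

The upper bound on $g$ in Theorem 2.1 cannot be removed.

**Proposition 2.5 (Spherical uniform reference).** *Let $d\ge4$ and let $g(u)$ be proportional to $|u|^{1-d}$ on the unit ball. There is a probability density, bounded between two positive constants on a bounded open convex set and zero elsewhere, whose BDF is discontinuous.*

This reference defines the center-outward distribution function. The discontinuity lies on the boundary of the support, so it does not affect the interior regularity proved by Figalli (2018) and del Barrio, González-Sanz and Hallin (2020).

## 3 Non-parametric testing

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent i.i.d. samples from $\mu_X$ and $\mu_Y$. Denote the pooled sample by $Z_1,\dots,Z_{n+m}$. Its population ranks are given by the BDF $F$ of
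$$\mu=\frac n{n+m}\mu_X+\frac m{n+m}\mu_Y.$$

**Lemma 3.1 (Mixtures).** *Any mixture of $(\varepsilon,r)$-non-flat measures is $(\varepsilon,r)$-non-flat. Any finite mixture of densities with profile $\lambda$ has profile $\lambda$.*

*Proof.* Condition (1.1) reads $\int_{\Pi^c}w\,d\mu\ge\varepsilon\int w\,d\mu$, which is linear in $\mu$. The left side of (2.2) is concave in $f$, because $q<1$. ∎

Let $\nu^{nm}$ be the uniform measure on a grid of $n+m$ points of $N$. The empirical ranks $F_{nm}(Z_i)$ are given by a cyclically monotone bijection from the pooled sample to the grid. In their analysis of the type II error, Boeckel et al. need to bound the largest error of these ranks, and they leave its rate open.

**Theorem 3.1 (Pooled ranks).** *Let $\nu$ be admissible. Let $\mu_X,\mu_Y$ be $(\varepsilon,r)$-non-flat and supported in a common set of diameter at most $R$, where $R\ge r$. There are $C,\gamma>0$, depending only on $d,\varepsilon,r,R,\nu$, such that for all $n,m\ge1$ and all grids,*
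$$\mathbb E\max_i|F_{nm}(Z_i)-F(Z_i)|\le C\Big(W_1(\nu^{nm},\nu)+(n+m)^{-1/(d+2)}\Big)^{\gamma}.$$

Here $W_1$ is the 1-Wasserstein distance. The bound holds under the null and under alternatives, uniformly in the ratio of the sample sizes. We do not claim that $\gamma$ is optimal.

## 4 Examples

Non-flatness can be checked on balls.

**Lemma 4.1.** *Let $\beta\in(0,1)$. Suppose that $\mu(B(x,2t)\setminus\Pi)\ge\beta\mu(B(x,t))$ for all $x$, all $t\le r$ and all slabs $\Pi$ of width $\beta t$. Then $\mu$ is $(e^{-3}2^{-d}\beta,r)$-non-flat.*

*Proof.* Multiply by $w(x)$, where $w\in\mathcal L_t$, and integrate in $x$. Fubini's theorem gives $e^22^d\int_{\Pi^c}w\,d\mu\ge\beta e^{-1}\int w\,d\mu$. ∎

**Rough supports.** Let the density lie between two positive constants on $\Omega$ and vanish elsewhere. Suppose that $\operatorname{vol}(\Omega\cap B(x,t))\ge\theta t^d$ for $x\in\Omega$ and $t\le r$. A slab of width $\beta t$ removes volume $O(\beta t^d)$ from such a ball, so the lemma applies. This includes bounded Lipschitz and John domains.

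**Singular measures.** Let $\mu$ be doubling on balls centred in its support. Suppose that no set $\operatorname{supp}\mu\cap B(x,t)$, with $x\in\operatorname{supp}\mu$ and $t\le r$, lies in a slab of width $\theta t$. Given a much thinner slab, $B(x,t)$ contains a ball of comparable radius that is centred in the support and misses the slab. The lemma then applies by doubling. A product of $d$ Cantor measures is an example.

**Noisy data.** Non-flatness is preserved by translations and, with a smaller $\varepsilon$, by factors bounded above and below. A standard Gaussian density is comparable to a mixture of uniform densities on balls of radius at least $1$, so it is non-flat. By Lemma 3.1, so is its convolution with any probability measure, with the same constants.

## Appendix A: Proofs

### A.1 Sections of the potential

For almost every $u\in N$, we have $u\in F(A)$ if and only if $\nabla\varphi(u)\in A$. Hence
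$$\mu(A)=\nu(F(A))\qquad\text{for Borel sets }A. \tag{A.1}$$
If $\operatorname{supp}\mu$ is compact, then $F(\operatorname{supp}\mu)$ is compact and has full measure, so it equals $N$.

Put
$$G(x,u)=\psi(x)+\varphi(u)-\langle x,u\rangle\ge0,\qquad S_h(x)=\{u:G(x,u)\le h\}.$$
Then $G(x,u)=0$ exactly when $u\in F(x)$. For $h>0$, the *section* $S_h(x)$ is a convex body contained in $N$. Write $H_K$ for the support function of $K$. The definitions and the convexity of $G(x,\cdot)$ give
$$G(x',u)\le G(x,u)+\langle x'-x,u'-u\rangle\qquad\text{if }u'\in F(x'), \tag{A.2}$$
$$G(x,u_0+s(u-u_0))\le sG(x,u)\qquad\text{if }u_0\in F(x),\ 0<s\le1, \tag{A.3}$$
$$\psi(x+z)\ge\psi(x)+H_{S_h(x)}(z)-h. \tag{A.4}$$
By (A.3), $\operatorname{vol}S_{kh}(x)\le k^d\operatorname{vol}S_h(x)$ for $k\ge1$.

Let $M(K)$ be the mean of $H_K$ over the unit sphere, normalised so that a unit segment has $M=1$. This mean width is monotone and translation invariant, and
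$$\operatorname{diam}K\le M(K)\le C_d\operatorname{diam}K.$$
The function $M_h(x)=M(S_h(x))$ is upper semicontinuous in $x$. For $h,\omega>0$, put
$$Q(h,\omega)=\mu\{x:M_h(x)\ge\omega\}.$$

**Lemma A.1 (Unions of wide sections).** *Let $U$ be a measurable set covered by sections $S_h(x)$ with $M_h(x)\ge\omega$. Then $\nu(U)\le C_1Q(Lh,\omega)$, where $L=2d+3$ and $C_1=C_1(d,\Gamma)$.*

*Proof.* Let $S=S_h(x)$ be one of these sections, with centroid $c$. Put $S'=(S+c)/2$ and $b=2d+2$. By Lemma B.2,
$$v+(S-S)/b\subset S\qquad\text{for }v\in S'. \tag{A.5}$$

Suppose that $v\in S'$ and $y=\nabla\varphi(v)$. Then
$$G(y,u)=G(x,u)-G(x,v)-\langle y-x,u-v\rangle.$$
For $u\in S$, apply $G(y,\cdot)\ge0$ at the point $v-(u-v)/b\in S$. This gives $-\langle y-x,u-v\rangle\le bh$, and therefore $S\subset S_{Lh}(y)$. So almost every point of $S'$ belongs to
$$V=\{v\in\operatorname{int}N:M_{Lh}(\nabla\varphi(v))\ge\omega\},$$
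and $\nu(V)=Q(Lh,\omega)$.

For $v\in\operatorname{int}N$, define the Macbeath region
$$\Sigma(v)=\{z:\varphi(v+z)+\varphi(v-z)-2\varphi(v)\le2h\}.$$
In this definition $\varphi$ may be replaced by $G(x,\cdot)$. For $v\in S'$, (A.5) therefore gives
$$(S-S)/b\subset\Sigma(v)\subset S_{4h}(x)-v.$$
In particular, $\operatorname{vol}\Sigma(v)\le8^d\operatorname{vol}S'$. It follows that for every $u\in S$, and hence for every $u\in U$,
$$\int_V\frac{\mathbf 1\{u-v\in b\Sigma(v)\}}{\operatorname{vol}\Sigma(v)}\,dv\ge8^{-d}.$$
Integrating in $u$ yields $\operatorname{vol}U\le(8b)^d\operatorname{vol}V$. Take $C_1=\Gamma(8b)^d$. ∎

**Lemma A.2 (Change of base point).** *If $M_h(x)\ge\omega$ and $|x-y|\le T$, then $M_{h+T\omega}(y)\ge\omega$.*

*Proof.* Fix $u'\in F(y)$. By (A.2), $G(y,u)\le h+T|u-u'|$ for $u\in S_h(x)$. If $S_h(x)\subset B(u',\omega)$, then $S_h(x)\subset S_{h+T\omega}(y)$. Otherwise (A.3) shows that $S_{h+T\omega}(y)$ contains a segment of length $\omega$ starting at $u'$. ∎

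**Lemma A.3 (Points where the width stops growing).** *For each $\Lambda\ge1$ there is $\eta=\eta(d,\Lambda)\in(0,1)$ with the following property. Let $h,\omega>0$, put $t=\Lambda h/\omega$, and let*
$$E=\{x:M_h(x)\ge\omega,\ M_{8\Lambda h}(x)<(1+\eta)\omega\}.$$
*Then, for every $x\in E$:*

*(a) $F(B(x,t))\subset S_{4h}(x)$;*

*(b) $E\cap B(x,t)$ lies in a slab of width $C_2h/\omega$, where $C_2=C_2(d)$.*

*Proof.* Consider convex bodies $K_1\subset K_2$ with $M(K_1)\ge\omega$ and $M(K_2)\le(1+\eta)\omega$. The function $H_{K_2}-H_{K_1}$ is nonnegative and $4\omega$-Lipschitz, and its spherical mean is $O(\eta\omega)$. We can therefore choose $\eta$ so that all such pairs satisfy
$$H_{K_2}(z)\le H_{K_1}(z)+\omega|z|/\Lambda. \tag{A.6}$$

Fix $x\in E$ and $u_0\in F(x)$. Put $S=S_{8\Lambda h}(x)$, so that $\operatorname{diam}S\le2\omega$. If $u\in F(B(x,2t))$, then $G(x,u)\le2t|u-u_0|$ by (A.2). If $|u-u_0|>3\omega$, then (A.3) would place a segment of length $3\omega$ in $S$, which is impossible. Hence $G(x,u)\le6\Lambda h$, and $F(B(x,2t))\subset S$.

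For $|z|\le t$, this inclusion, (A.4) and (A.6) give
$$\psi(x+2z)\le\psi(x)+2H_S(z),\qquad \psi(x+z)\ge\psi(x)+H_S(z)-2h. \tag{A.7}$$
Thus every $u\in F(x+z)$ satisfies
$$G(x,u)=\psi(x)-\psi(x+z)+\langle u,z\rangle\le\psi(x)-2\psi(x+z)+\psi(x+2z)\le4h.$$
This proves (a).

Now suppose also that $x+z\in E$. The section $S_h(x+z)$ meets $S$ and has diameter at most $2\omega$, so it lies in $B(u_0,4\omega)$. By (A.2), $G(x,\cdot)\le h+4t\omega\le5\Lambda h$ on it. So it is contained in $S$, and (A.4) and (A.6) give
$$\psi(x)\ge\psi(x+z)+H_S(-z)-2h.$$
Adding the second inequality in (A.7), we get $H_S(z)+H_S(-z)\le4h$. If $v$ joins the ends of a diameter of $S$, then $|\langle v,z\rangle|\le4h$ and $|v|\ge\omega/C_d$. This proves (b). ∎

### A.2 Counterexamples

**Proof of Theorem 2.4.** Constants may depend on $d$, $\lambda$ and $N$. Extend $\lambda$ by $\lambda(r)$ beyond $r$, and put $p=2(d-1)/(d-2)>2$.

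*Step 1: a smooth majorant.* Let $\gamma_0(s)=s+\sqrt{\lambda(4s^{1/p})}$, so that $\int_0^1\gamma_0(s)\,ds/s<\infty$. Define
$$\gamma(s)=\int_0^1\frac{\gamma_0(v)}{\cosh\log(s/v)}\,\frac{dv}v.$$
This function is smooth, positive and bounded. It satisfies
$$|s\gamma'|+|s^2\gamma''|\le3\gamma,\qquad\gamma(0+)=0,\qquad\int_0^1\gamma(s)\,\frac{ds}s<\infty.$$
Since $\gamma_0$ is increasing, $\gamma\ge c\gamma_0$ on $(0,1/2]$. Put $e(s)=s\gamma(s)$, and define $k$ by $k(0)=k'(0)=0$ and $k''=\gamma/s$.

*Step 2: a convex function of $(y,s)\in\mathbb R^{d-1}\times(0,\infty)$.* Let $\beta(y)\ge0$ be a small multiple of $|y|^2$ times a smooth cutoff, chosen so that $D^2(|y|^p+\beta)\ge cI$. Put
$$T(y,s)=|y|^p+e(s)\,\beta\big(e(s)^{-1/p}y\big).$$
Since $\beta$ has compact support, $|e'|\le C\gamma$ and $|e''|\le C\gamma/s$, differentiation gives
$$ce^{1-2/p}I\le T_{yy}\le C\big(e^{1-2/p}+|y|^{p-2}\big)I,$$
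$$|T_s|\le C\gamma,\qquad|T_{ys}|^2\le Ce^{1-2/p}\gamma/s,\qquad|T_{ss}|\le C\gamma/s.$$
For large $A$, the function $\Theta=s+Ak(s)+T$ therefore satisfies
$$D^2\Theta\ge c\operatorname{diag}\big(e^{1-2/p}I,\gamma/s\big).$$
As $(1-2/p)(d-1)=1$, we obtain $\det D^2\Theta\ge c\gamma^2$. For a small $s_0\le1/2$ and $|y|^p\le s\le s_0$, we also have
$$1/2\le\Theta_s\le2,\qquad D^2\Theta\le C\operatorname{diag}\big(s^{1-2/p}I,1/s\big). \tag{A.8}$$

*Step 3: the singular potential.* Write $x=(y,z)$ and $\rho(x)=(z^2+|y|^{2p})^{1/2}$. This function is convex and is $C^2$ away from $0$. Its Hessian is positive definite where $y\ne0$. The matrix $\delta_s=\operatorname{diag}(s^{1/p}I,s)$ satisfies $\rho(\delta_sx)=s\rho(x)$ and $(\det\delta_s)^2=s^d$. So $\det D^2\rho$ is invariant under $\delta_s$, and it is bounded below on $\{x\ne0:|z|\le\rho/2\}$.

On $\{\rho<s_0\}$, put $\psi_0(x)=\Theta(y,\rho(x))$, with $\psi_0(0)=0$. If $J$ is the Jacobian matrix of $x\mapsto(y,\rho(x))$, then
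$$D^2\psi_0=J^{\mathsf T}D^2\Theta\,J+\Theta_sD^2\rho,\qquad\det J=z/\rho.$$
Both summands are positive semidefinite, so the continuous function $\psi_0$ is convex. Using the first summand where $|z|\ge\rho/2$ and the second elsewhere, we get $\det D^2\psi_0\ge c\gamma(\rho)^2>0$. By (A.8) and homogeneity, $\delta_\rho D^2\psi_0\,\delta_\rho\le C\rho I$. Since $|x|\le2\rho^{1/p}$, these bounds give
$$c\lambda(2|x|)\le\det D^2\psi_0(x)\le C\qquad(x\ne0). \tag{A.9}$$
Moreover, $\psi_0\ge|z|$ and $\psi_0(y,0)=O(|y|^p)$. Hence $\partial\psi_0(0)$ is a nontrivial segment of the $z$-axis.

*Step 4: the density.* Choose $r_0$ with $B(0,3r_0)\subset\{\rho<s_0\}$. Let $\xi$ be a smooth cutoff supported in that ball and equal to $1$ on $B(0,2r_0)$. For large $A'$, the function
$$\psi_1=\xi\psi_0+A'(|x|^2-r_0^2)_+^3$$
is strictly convex and superlinear, with positive definite Hessian away from $0$. Translate $N$ so that $0\in\operatorname{int}N$, and multiply $\psi_1$ by a small constant so that $\partial\psi_1(B(0,r_0))\subset\operatorname{int}N$. Define
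$$\Omega=\{x:\partial\psi_1(x)\cap N\ne\emptyset\},\qquad f=\frac{\mathbf 1_{\Omega\setminus\{0\}}\det D^2\psi_1}{\operatorname{vol}N}.$$
The set $\Omega$ is compact and $f$ is bounded. The map $\nabla\psi_1$ is a diffeomorphism from $\mathbb R^d\setminus\{0\}$ onto the complement of a segment. So $f$ is a probability density, and its potential $\varphi$ is the restriction of the Legendre transform $\psi_1^*$ to $N$. In particular, $F(0)=\partial\psi_1(0)$ is not a point.

It remains to bound the left side of (2.2) below by $c\lambda(t)$ for $x\in\Omega$. Fix a small $t_0\le\min(r,r_0/4)$.

- If $t\le t_0$ and $|x|\le r_0/2$, at least half of $B(x,t)$ lies outside $B(0,t/2)$. There $f\ge c\lambda(t)$ by (A.9).
- If $t\le t_0$ and $|x|>r_0/2$, then $\nabla\psi_1$ is uniformly bi-Lipschitz near $x$. Since $N$ is a convex body, $f\ge c$ on a fixed fraction of $B(x,t)$.
- On the compact set $\Omega\times[t_0,r]$, the left side is continuous and positive. ∎

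**Proof of Proposition 2.5.** Put $a=d-3\ge1$ and $b=2d-2$, and define
$$\psi_0(x)=|x|^bx_d^{-a}\qquad(x_d>0).$$
Set $\psi_0(0)=0$, and $\psi_0=+\infty$ elsewhere. The function $|x|^kx_d^{-j}$ is convex on $\{x_d>0\}$ when $j\ge0$ and $k\ge j+1$, because it is the $(k-j)$-th power of the perspective of $|x|^{k/(k-j)}$. Thus $\psi_0$ is convex, lower semicontinuous, superlinear and homogeneous of degree $d+1$. Its subdifferential at $0$ is the ray $\{-se_d:s\ge0\}$.

At a unit vector $x$, let $T$ be the tangent of its angle with $e_d$. Then
$$\psi_0=(1+T^2)^{a/2},\qquad|\nabla\psi_0|^2=\psi_0^2\big((d+1)^2+a^2T^2\big).$$
In a polar orthonormal frame,
$$\frac{D^2\psi_0}{\psi_0}=\begin{pmatrix}d(d+1)&-daT\\-daT&b+a(a+1)T^2\end{pmatrix}\oplus bI_{d-2}.$$
Hence $\det D^2\psi_0=d\,b^{d-1}\psi_0^d\,(d+1+aT^2)>0$. The function $|\nabla\psi_0|^{1-d}\det D^2\psi_0$ is homogeneous of degree $0$. Since $a+2=d-1$, it lies between two positive constants.

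The open set $\Omega=\{x_d>0,\ |\nabla\psi_0|<1\}$ is bounded, because $|\nabla\psi_0|\ge|x|^d$. It is convex, because
$$|\nabla\psi_0|^2=4b\,|x|^{2b-2}x_d^{-2a}+a^2|x|^{2b}x_d^{-2a-2}$$
is convex. The map $\nabla\psi_0$ is a diffeomorphism from $\Omega$ onto the open unit ball minus the ray. So $f=g(\nabla\psi_0)\det D^2\psi_0$ is a probability density on $\Omega$, bounded above and below, and $F(0)=[-e_d,0]$. ∎

### A.3 Proof of the Hölder estimate and the characterisation

We first show that (1.1) improves itself.

**Lemma A.4 (Thin slabs).** *Let $\mu$ be $(\varepsilon,r)$-non-flat. Let $\theta(\delta)$ be the supremum of $\mu^w(\Pi)$ over $t\le r$, $w\in\mathcal L_t$ and slabs $\Pi$ of width $\delta t$. Then $\theta(\delta)\to0$ as $\delta\to0$, at a rate depending only on $\varepsilon$.*

*Proof.* Let $\delta\le\varepsilon/2$ and $s=2\delta t/\varepsilon\le t$. The weight $we^{-\operatorname{dist}(\cdot,\Pi)/s}$ belongs to $\mathcal L_{s/2}$, and $\Pi$ has width $\varepsilon s/2$. Apply (1.1) to this weight and split its total integral at distance $ks$ from $\Pi$, where $k\ge1$ is an integer. This gives
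$$\theta(\delta)\le(1-\varepsilon)\theta(6k\delta/\varepsilon)+e^{-k}.$$
After $k$ iterations, $\theta(\delta)\le(1-\varepsilon)^k+ke^{-k}$ whenever $\delta\le(\varepsilon/(6k))^k$. ∎

**Proof of Theorem 2.1.** By scaling, assume that $r=\operatorname{diam}N=1$.

*Step 1: a recursion for $Q$.* Let $\Lambda\ge4$, and take $\eta,t,E$ from Lemma A.3. Put $s=\sqrt\Lambda\,h/\omega$, so that $2s\le t$. Suppose that $s\le1$ and that $E$ is not empty.

If $\operatorname{dist}(y,E)<s$, then $E\cap B(y,s)$ lies in a slab of width $C_2s/\sqrt\Lambda$, by Lemma A.3(b). With $\theta_\Lambda=\theta(C_2/\sqrt\Lambda)$, it follows that
$$e^{-1}\mu(E\cap B(y,s))\le\theta_\Lambda\int e^{-|x-y|/s}\,d\mu(x).$$
Integrate over these $y$, using $2|x-y|\ge|x-y|+\operatorname{dist}(x,E)-s$. We obtain
$$\mu(E)\le C_3\theta_\Lambda\int e^{-\operatorname{dist}(x,E)/(2s)}\,d\mu(x),\qquad C_3=C_3(d).$$

By (A.1), Lemma A.3(a) and Lemma A.1,
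$$\mu\{\operatorname{dist}(\cdot,E)<t\}\le C_1Q(4Lh,\omega).$$
For integers $j\ge1$, Lemma A.2 gives
$$\mu\{\operatorname{dist}(\cdot,E)<(j+1)t\}\le Q(3j\Lambda h,\omega).$$
Also $Q(h,\omega)\le Q(8\Lambda h,(1+\eta)\omega)+\mu(E)$. Hence, whether or not $E$ is empty,
$$Q(h,\omega)\le Q(8\Lambda h,(1+\eta)\omega)+C_3\theta_\Lambda\Big[C_1Q(4Lh,\omega)+\sum_{j\ge1}e^{-j\sqrt\Lambda/2}Q(3j\Lambda h,\omega)\Big] \tag{A.10}$$
whenever $\sqrt\Lambda\,h\le\omega$.

*Step 2: solving the recursion.* By Lemma A.4, we can fix $\Lambda=\Lambda(d,\varepsilon,\Gamma)$ such that
$$C_3\theta_\Lambda\Big[C_1(4L)^{2d}+\sum_{j\ge1}e^{-j\sqrt\Lambda/2}(3j\Lambda)^{2d}\Big]\le\frac14,$$
since the bracket is bounded in $\Lambda$. This fixes $\eta$. Next choose $p\ge2d$ such that $(8\Lambda)^{2d}(1+\eta)^{-p}\le1/4$.

We have $Q\le1$, and $Q(h,\omega)=0$ for $\omega>C_d$. So for each $h_0>0$,
$$A=\sup_{h\ge h_0,\ \omega>0}Q(h,\omega)\,\omega^ph^{-2d}$$
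is finite. All heights on the right side of (A.10) exceed $h$. Thus the expression under the supremum is at most $A/2$ when $\sqrt\Lambda\,h\le\omega$. Otherwise it is at most $\Lambda^dC_d^{p-2d}$. Therefore $A\le\Lambda^dC_d^{p-2d}$ for every $h_0$, and
$$Q(h,\omega)\le Ch^{2d}\omega^{-p}\qquad\text{for all }h,\omega>0. \tag{A.11}$$

*Step 3: the pointwise bound.* By (A.2), $F(B(x,\rho))\subset S_\rho(x)$ for every $\rho>0$. Let $R\ge1$ and $0<h\le R$. Using (A.1), Lemma A.1 and (A.11), we get
$$\mu(B(x,R))\le\nu(S_R(x))\le\Gamma(R/h)^d\,\nu(S_h(x))\le C(Rh)^dM_h(x)^{-p}.$$
With $\alpha=d/p$, this yields
$$\operatorname{diam}S_h(x)\le C\big(Rh\,\mu(B(x,R))^{-1/d}\big)^\alpha. \tag{A.12}$$
For $h>R$ the same bound is trivial. Choose $R$ with $\mu(B(x,R))>0$ and let $h\to0$; this shows that $F(x)$ is a point. The choice $h=|x-y|$ gives (2.1).

*Step 4: compact support.* Suppose that $\operatorname{diam}(\operatorname{supp}\mu)\le R$. Let $u,u'\in S_h(x)$, with midpoint $v$. There is $x'\in\operatorname{supp}\mu$ with $F(x')=v$, and
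$$G(x',u)+G(x',u')=\varphi(u)+\varphi(u')-2\varphi(v)\le G(x,u)+G(x,u')\le2h.$$
So $u,u'\in S_{2h}(x')$. Since $\mu(B(x',R))=1$, (A.12) gives
$$\operatorname{diam}S_h(x)\le C(Rh)^\alpha\qquad\text{for all }x\in\mathbb R^d. \tag{A.13}$$
This proves the last assertion. ∎

**Proof of Theorem 2.2.** Assume 1, and let $w\in\mathcal L_t$ with $t\le r$. If $s\le t$ and $w'\in\mathcal L_s$, then $ww'\in\mathcal L_{s/2}$. So $\mu^w$ is $(\varepsilon/2,t)$-non-flat, and Theorem 2.1 with $R=t$ gives 2. Clearly 2 implies 3.

Assume 3. Let $\xi$ be a random vector with density proportional to $e^{-|z|}$, and put $a=\mathbb P(|\xi|\le1/4)/2$. Choose $\kappa$ with
$$2\kappa g_+(\operatorname{diam}N)^{d-1}<a.$$
Take the corresponding $\delta\le1$ from 3, and put $\varepsilon=\delta/4$. Suppose that (1.1) fails for some $t,w,\Pi$, so that $\mu^w(\Pi)>1/2$.

Let $X\sim\mu^w$ be independent of $\xi$, and put $Y=X+t\xi$. Then
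$$\mathbb P(X\in\Pi,\ |X-Y|\le t/4)>a.$$
The conditional law of $X$ given $Y=y$ is $\mu^{w'}$, where $w'=we^{-|\cdot-y|/t}\in\mathcal L_{t/2}$. So for some $y$, the set $A=\Pi\cap B(y,t/4)$ has $\mu^{w'}(A)\ge a$. By 3 at scale $t/2$,
$$\operatorname{diam}F^{w'}(B(x,\delta t/2))\le\kappa\qquad\text{for }x\in A.$$

Now let $\psi$ and $G$ refer to $\mu^{w'}$. Take $x,x'\in A$, $u\in F^{w'}(x)$ and $u'\in F^{w'}(x')$. Suppose that $u'-u=\ell v$, where $\ell>0$ and $v$ is a unit normal to $\Pi$. By (A.2), $G(x,u')\le\ell\varepsilon t$. Therefore
$$\frac{\delta t}2\langle u',v\rangle-\ell\varepsilon t\le\psi\Big(x+\frac{\delta t}2v\Big)-\psi(x)\le\frac{\delta t}2\big(\langle u,v\rangle+\kappa\big),$$
which gives $\ell\le2\kappa$. So every line normal to $\Pi$ meets $F^{w'}(A)$ in a set of length at most $2\kappa$. By (A.1) and Fubini's theorem,
$$a\le\nu(F^{w'}(A))\le2\kappa g_+(\operatorname{diam}N)^{d-1}<a,$$
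a contradiction. ∎

### A.4 Proof of the integral test

**Proof of Theorem 2.3.** By (A.1) and Lemma B.3, the Monge–Ampère measure of $\psi$ is $j\,dx$, where $j=\det D^2\psi$ and $f/g_+\le j\le f/g_-$ almost everywhere. Put
$$P(x,s)=\operatorname{avg}_{|z|\le1}\psi(x+sz),\qquad\sigma(s)=\sup_x\frac{P(x,s)-\psi(x)}s.$$
The function $P$ is jointly convex, and $P(x,0)=\psi(x)$. So $\sigma$ is nondecreasing. It is at most $\operatorname{diam}N$, and it is positive because $\psi$ is not affine. We claim that for a small $c_0=c_0(d)<1/2$ and all $t\le r$,
$$\sigma(t/2)\le(1-\eta)\sigma(t),\qquad\eta=c_0\sqrt{\lambda(t/2)/\Gamma}. \tag{A.14}$$
Suppose that this fails. Then $\eta>0$. Put $\omega=\sigma(t)$ and $h=\eta\omega t/2$.

*Step 1: a thin sublevel set.* Choose $x_0$ with $P(x_0,t/2)-\psi(x_0)>\omega t/2-h$. Let $\ell(x)+b(s-t/2)$ be an affine function supporting $P(x,s)-\omega s$ at $(x_0,t/2)$, and put $v=\psi-\ell$. Then $v(x_0)<h$, and for $0\le s\le t$,
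$$b(s-t/2)\le P(x,s)-\omega s-\ell(x)\le v(x).$$
Taking $s=0$ and $s=t$ gives $v\ge|b|t/2$. In particular $|b|t/2<h$, so
$$-h\le P(x,s)-\omega s-\ell(x)\le v(x)\qquad(0\le s\le t). \tag{A.15}$$

Fix $u_*\in\operatorname{int}N$. Then $G(\cdot,u_*)$ is coercive. Put $\tilde v=v+\zeta G(\cdot,u_*)$, with $\zeta\in(0,1]$ so small that $\tilde v(x_0)<h$. The set $D=\{\tilde v<3h\}$ is open, bounded and convex, and $\tilde v-(1+\zeta)\psi$ is affine.

If $B(y,s)\subset D$ with $s\le t$, then (A.15) gives
$$\omega s-h\le\operatorname{avg}_{B(y,s)}v\le3h,$$
so $s\le2\eta t<t$. Thus the inradius of $D$ is at most $2\eta t$. By Lemma B.2, $D$ lies in a slab of width $2(d+1)\eta t$.

*Step 2: a barrier.* Let $\tau$ be an affine function mapping this slab onto $[t/2,t]$. Its gradient $a$ has length $1/(4(d+1)\eta)$. Define the convex function
$$\chi(x)=P(x,\tau(x))-\omega\tau(x)-\ell(x).$$
By (A.15), $-h\le\chi\le3h$ on $\overline D$.

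Let $x\in D$ be a point where $\chi$ is twice differentiable. Since $\tau(x)>0$, the function $\psi$ is twice differentiable at $x+\tau(x)z$ for almost every $z$. Fatou's lemma, applied to the nonnegative second differences, gives
$$D^2\chi(x)\ge\operatorname{avg}_{|z|\le1}A_z^{\mathsf T}D^2\psi(x+\tau(x)z)A_z,\qquad A_z=I+za^{\mathsf T}.$$
We have $\det A_z=1+\langle a,z\rangle$, and $\det^{1/d}$ is concave and monotone on positive semidefinite matrices. Hence
$$(\det D^2\chi(x))^{1/d}\ge J:=\operatorname{avg}_{|z|\le1}|1+\langle a,z\rangle|^{2/d}j(x+\tau(x)z)^{1/d}.$$
As $dq+4q=1$, Hölder's inequality yields
$$\operatorname{avg}_{B(x,\tau(x))}j^q\le J^{dq}\Big(\operatorname{avg}_{|z|\le1}|1+\langle a,z\rangle|^{-1/2}\Big)^{4q}\le J^{dq}\big(C|a|^{-1/2}\big)^{4q}.$$
The last step uses that a coordinate of a uniform point in the unit ball has a bounded density. By (2.2), for almost every $x\in D$,
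$$\det D^2\chi(x)\ge c|a|^2\,\frac{\lambda(t/2)}\Gamma\,j(x)\ge5^dj(x),$$
provided that $c_0$ is small enough.

*Step 3: comparison.* The function $5(\tilde v-3h)/(1+\zeta)$ vanishes on $\partial D$ and has Monge–Ampère measure $5^dj\,dx$. The function $\chi-3h$ is nonpositive on $\partial D$, and by Lemma B.3 its Monge–Ampère measure is at least as large in $D$. Lemma B.4 gives
$$-4h\le\chi(x_0)-3h\le\frac5{1+\zeta}\big(\tilde v(x_0)-3h\big)<-5h.$$
This contradiction proves (A.14).

*Step 4: iteration.* Since $\lambda$ is nondecreasing and at most $1$, iterating (A.14) over dyadic scales gives
$$\sigma(2\delta)\le C\operatorname{diam}(N)\exp\Big(-\frac{c_0}{\sqrt\Gamma}\int_\delta^r\sqrt{\lambda(t)}\,\frac{dt}t\Big)\qquad(\delta\le r/2).$$
If $u\in F(x)$, $u'\in F(y)$ and $|x-y|\le\delta$, then for all $z$,
$$\psi(z)-\psi(x)-\langle u,z-x\rangle\ge\langle u'-u,z-y\rangle_+.$$
Averaging over $B(x,2\delta)\supset B(y,\delta)$ gives $|u-u'|\le C\sigma(2\delta)$. This proves the estimate for $\delta\le r/2$. For $\delta>r/2$ it follows from $F(\mathbb R^d)\subset N$. ∎

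### A.5 Two-sample ranks

**Proof of Theorem 3.1.** Put $k=n+m$, $U_i=F(Z_i)$ and $V_i=F_{nm}(Z_i)$. Let $\hat\nu$ be the empirical measure of the $U_i$, and put
$$\Delta=W_1(\hat\nu,\nu)+W_1(\nu^{nm},\nu).$$
For $x\in\operatorname{supp}\mu$ and $u\in N$, we have
$$|u-F(x)|\le CG(x,u)^\alpha,\qquad G(x,u)\le R|u-F(x)|. \tag{A.16}$$
The first bound follows from Lemma 3.1 and (A.13). The second follows from (A.2) and $F(\operatorname{supp}\mu)=N$.

We begin with the standard duality argument for stability; compare Gigli (2011). The cyclically monotone assignment minimises $\sum_iG(Z_i,V_i)$ over all assignments to the grid. Comparing it with a $W_1$-optimal matching of the $U_i$ to the grid gives $k^{-1}\sum_iG(Z_i,V_i)\le R\Delta$. By (A.16) and Jensen's inequality,
$$k^{-1}\sum_i|V_i-U_i|\le C\Delta^\alpha.$$

Put $\rho=C'\Delta^{\alpha/(d+1)}$, with $C'$ large. We show that $\max_i|V_i-U_i|\le C\rho^\alpha$, and may assume that $\rho\le\operatorname{diam}N$. Fix $i$, and put $v=(U_i+V_i)/2\in N$. Then
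$$\nu^{nm}(B(v,\rho))\ge\nu(B(v,\rho/2))-2\Delta/\rho\ge c\rho^d-2\Delta/\rho.$$
The fraction of indices $l$ with $|V_l-U_l|>\rho$ is at most $C\Delta^\alpha/\rho$. For large $C'$ there is therefore an index $l$ with $|V_l-v|\le\rho$ and $|U_l-v|\le2\rho$. By (A.2) and the monotonicity of $F_{nm}$,
$$G(Z_i,U_l)\le\langle Z_l-Z_i,U_l-U_i\rangle\le\langle Z_l-Z_i,U_l+V_l-2v\rangle\le3R\rho.$$
So $|U_l-U_i|\le C\rho^\alpha$, and $|V_i-U_i|=2|v-U_i|\le C\rho^\alpha$.

We have proved that $\max_i|V_i-U_i|\le C\Delta^\gamma$ with $\gamma=\alpha^2/(d+1)$. The convexity of $W_1$ and Lemma B.5, applied to $F\#\mu_X$ and $F\#\mu_Y$, give $\mathbb EW_1(\hat\nu,\nu)\le Ck^{-1/(d+2)}$. Jensen's inequality completes the proof. ∎

## Appendix B: Auxiliary results

**Lemma B.1 (McCann, 1995).** *Let $\nu$ and $\mu$ be Borel probability measures on $\mathbb R^d$, with $\nu$ absolutely continuous. There is a convex function $\varphi$ with $\nabla\varphi\#\nu=\mu$, and its gradient is unique $\nu$-almost everywhere.*

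**Lemma B.2 (Minkowski's centroid inclusion).** *A convex body $K$ with centroid $c$ satisfies $c-K\subset d(K-c)$. Consequently $c+(K-K)/(d+1)\subset K$, and the minimal width of $K$ is at most $d+1$ times its inradius.*

**Lemma B.3 (Alexandrov; see McCann, 1997, Section 4).** *A finite convex function $v$ is twice differentiable almost everywhere. The absolutely continuous part of its Monge–Ampère measure $A\mapsto\operatorname{vol}\partial v(A)$ has density $\det D^2v$.*

**Lemma B.4 (Comparison principle; see Figalli, 2017, Chapter 2).** *Let $D$ be bounded, open and convex, and let $v_1,v_2$ be convex and continuous on $\overline D$. If $v_1\le v_2$ on $\partial D$, and the Monge–Ampère measure of $v_1$ dominates that of $v_2$ in $D$, then $v_1\le v_2$ in $D$.*

**Lemma B.5 (Consequence of Fournier and Guillin, 2015, Theorem 1).** *If $\pi^n$ is the empirical measure of $n$ independent observations from a probability measure $\pi$ on $N$, then $\mathbb EW_1(\pi^n,\pi)\le C(d)\operatorname{diam}(N)\,n^{-1/(d+2)}$.*
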